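# Realizing data features by shallow nets: exact rates and the necessity of depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which analytic data features require deep neural networks. A feature is a map $\phi$ from $d$ variables to $k$ variables, and the targets are the functions $g\circ\phi$ with $g$ of smoothness $r$. Up to logarithmic factors, deep nets with $n$ parameters approximate them at the rate $n^{-r/k}$. We prove that the exact rate of shallow nets with polynomially bounded weights is $n^{-r/m}$, where $m$ is the dimension of the family of hyperplanes tangent to the level sets of $\phi$. The lower bound holds for every Lipschitz activation function, and the logistic function attains it. We then classify the features with $m=k$. They are the scalar features whose level sets are hyperplanes, and the perspective projections. For every other analytic feature, depth improves the rate by a power of $n$.

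## I. Introduction

The usual explanation for the success of deep neural networks (deep nets) is that they exploit features of the data which networks with one hidden layer (shallow nets) cannot exploit. Such an explanation should come with a test. Given a feature, one would like to decide whether depth is needed, and to compute how much is lost without it.

Guo, Shi and Lin [11] studied this question through covering numbers. They showed that deep nets with controlled depth and weights have about the same capacity as shallow nets with equally many parameters. Hence the known gains of depth for rotation-invariance and several other features cost no extra capacity, while smoothness alone leaves essentially nothing to gain. This divides features into "complex" and "simple" ones, but only by examples. Even for radial functions of smoothness $r$, the rate of shallow nets was only located between $n^{-r/(d-1)}$ and $n^{-r/d}$. A comparison of capacities cannot settle the matter, since it gives the same lower bound for both kinds of nets.

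Our first goal is the rate of shallow nets for an arbitrary analytic feature $\phi$ with $k$ components. It turns out to depend on one integer $m$ between $k$ and $d$, which can be read off from the rank of a matrix of first and second derivatives of $\phi$. To reach accuracy $\varepsilon$, deep nets need about $\varepsilon^{-k/r}$ parameters and shallow nets need about $\varepsilon^{-m/r}$. For the lower bound, we apply a covering number argument separately on each ray of the frequency space. A shallow net has to store the same information again in every direction in which the target oscillates. For the upper bound, we place neurons only near the tangent hyperplanes of the level sets of $\phi$.

Our second goal is to list all analytic features for which depth is unnecessary, that is, to solve the equation $m=k$. The list is short, but it contains nonlinear features. Shallow nets fully realize perspective projections and the nearest-point projection onto a curve. They partly realize the nearest-point projection onto a manifold, with an exponent bounded away from zero independently of $d$. From rotation-invariance they gain at most logarithmic factors.

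Section II fixes the setting, reviews earlier estimates and states the rates for shallow nets. Section III compares them with deep nets and gives the classification. Section IV concludes, and the proofs are in the appendices.

## II. Costs of Shallow Nets in Realizing Features

### A. Nets and features

Let $\mathbb I=[-1,1]$ and $\sigma:\mathbb R\to\mathbb R$. Denote by $\mathcal S_{n,\sigma,R}$ the set of shallow nets
$$\sum_{j=1}^n a_j\sigma(w_j\cdot x+b_j),\qquad x\in\mathbb I^d,$$
whose $(d+2)n$ parameters lie in $[-R,R]$. A net with $L$ hidden layers is a function $\vec a\cdot\vec h_L(x)$, where $\vec h_0(x)=x$ and $\vec h_l=\sigma(W_l\vec h_{l-1}+\vec b_l)$ componentwise. Denote by $\mathcal H_{n,L,\sigma,R}$ the set of those nets for which $\vec a$, the $W_l$ and the $\vec b_l$ have at most $n$ entries in total, all in $[-R,R]$. For two classes of functions, put
$$\operatorname{dist}(U,V,L_p)=\sup_{f\in U}\inf_{h\in V}\|f-h\|_{L_p(\mathbb I^d)}.$$

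**Definition 1.** A *feature of dimension $k$* is a map $\phi$ into $\mathbb R^k$ that is real analytic on a neighborhood of $\mathbb I^d$ and whose Jacobian $D\phi$ has rank $k$ at some point of $\mathbb I^d$. Let $r=s+v$ with $s\in\mathbb N_0$ and $0<v\le1$. Denote by $\mathcal F^r_\phi$ the set of functions $g\circ\phi$, where $g:\mathbb R^k\to\mathbb R$ has all partial derivatives of order at most $s$ bounded by $1$, and those of order $s$ are $v$-Hölder with constant $1$.

Critical points and singular level sets are allowed. For $\tau\in\mathbb R^k$, consider the affine function
$$\ell_{x,\tau}(y)=\tau\cdot D\phi(x)(y-x).$$
At a regular point $x$, the zero sets of these functions with $\tau\ne0$ are exactly the hyperplanes tangent at $x$ to the level set of $\phi$.

**Definition 2.** The *dual dimension* of $\phi$ is
$$m(\phi)=\max_{x\in\mathbb I^d,\ \tau\in\mathbb R^k}\operatorname{rank}\begin{pmatrix}\nabla^2(\tau\cdot\phi)(x)&D\phi(x)^T\\ \tau^TD\phi(x)&0\end{pmatrix}-1.\tag{1}$$

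The coefficients of $\ell_{x,\tau}$ are $(-x\cdot\xi,\xi)$ with $\xi=D\phi(x)^T\tau$. Row operations turn the Jacobian of $(x,\tau)\mapsto\ell_{x,\tau}$ into the matrix in (1). Thus $m(\phi)$ is the dimension of the family of tangent hyperplanes, as in the classical Hessian formula for the dimension of a dual variety [10, Chap. 1]. By analyticity, the maximum is attained on a dense open set. Taking $x$ regular and $\tau\ne0$ shows that
$$k\le m(\phi)\le d.$$

Throughout, $m=m(\phi)$. The letters $c,C$ denote positive constants that may depend on $\phi,d,r,\sigma$ and may change from line to line. We write $A_n\approx B_n$ if $A_n/B_n$ lies between $c(\log n)^{-C}$ and $C(\log n)^C$ for all $n\ge2$.

### B. A short review of known estimates

The following assumption is equivalent to the one made in [11].

**Assumption 1.** The function $\sigma$ is Lipschitz continuous on $\mathbb R$.

Applying [11, Theorem 1] to each of the at most $n^L$ choices of widths gives a capacity estimate.

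**Proposition 1** ([11]). *Under Assumption 1, for $n\ge2$, $R\ge1$ and $0<\varepsilon\le1$, the logarithm of the $\varepsilon$-covering number of $\mathcal H_{n,L,\sigma,R}$ in $L_1(\mathbb I^d)$ is at most $CL^2n\log(nR)+n\log(1/\varepsilon)$.*

Shallow nets approximate all $r$-smooth functions of $d$ variables at the rate $n^{-r/d}$ [15], [19]. Proposition 1 shows that nets of controlled depth and weights improve on this by at most logarithmic factors [11, Theorem 2]. The best studied feature with $k<d$ is rotation-invariance.

**Proposition 2** ([5], building on [14]). *Let $d\ge2$ and consider the functions $g(|x|^2)$ on the unit ball, with $g$ of smoothness $r$. Logistic nets with three hidden layers and $n$ free parameters achieve uniform error $O(n^{-r})$. The worst-case uniform error of shallow nets with $n$ neurons is at least $cn^{-r/(d-1)}$.*

This lower bound counts only the directions of the neurons. It does not match $n^{-r/d}$, and in the plane it does not separate shallow from deep nets. Deep constructions are also known for polynomial features [17], [18] and for projections onto manifolds [6]. The separations in [9], [22] concern particular targets as $d\to\infty$. To our knowledge, the rate of shallow nets for a general nonlinear feature has not been determined.

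### C. Approximation rate estimates

Our first main result, proved in Appendix A, holds for every Lipschitz activation function.

**Theorem 1.** *Let $\phi$ be a feature and $r>0$. Under Assumption 1, for all $n\ge2$ and $R\ge1$,*
$$\operatorname{dist}(\mathcal F^r_\phi,\mathcal S_{n,\sigma,R},L_2)\ge c\,n^{-r/m}[\log(nR)]^{-2r}.$$

The matching upper bound needs a regular activation function. We write $\hat\nu(\xi)=\int\nu(x)e^{-i\xi\cdot x}dx$.

**Assumption 2.** Assumption 1 holds, and some finite linear combination $\nu\not\equiv0$ of translates of $\sigma$ satisfies $|\nu(t)|+|\hat\nu(t)|\le Ce^{-c|t|}$.

For the Gaussian one takes $\nu=\sigma$. A first difference works for the logistic, hyperbolic tangent and Gompertz functions. A second difference works for softplus, SiLU and GELU.

**Theorem 2.** *Let $\phi$ be a feature and $r>0$. Under Assumption 2, there is $C$ such that for all $n\ge2$ and $R\ge n^C$,*
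$$\operatorname{dist}(\mathcal F^r_\phi,\mathcal S_{n,\sigma,R},L_\infty)\le Cn^{-r/m}(\log n)^C.$$

Consequently, under Assumption 2 and for every sufficiently large fixed $\beta$,
$$\operatorname{dist}(\mathcal F^r_\phi,\mathcal S_{n,\sigma,n^\beta},L_p)\approx n^{-r/m},\qquad 2\le p\le\infty.\tag{2}$$
The same exponent governs ReLU nets, until their piecewise linearity becomes the obstacle.

**Theorem 3.** *Let $\phi$ be a feature, $r>0$ and $\sigma(t)=\max\{t,0\}$. For every sufficiently large fixed $\beta$,*
$$\operatorname{dist}(\mathcal F^r_\phi,\mathcal S_{n,\sigma,n^\beta},L_2)\approx n^{-\min\{r/m,\,2\}}.$$

Theorems 2 and 3 are proved in Appendix C. Table I lists some dual dimensions, which are computed in Appendix D. In each row, the feature is assumed analytic near $\mathbb I^d$, and the $\ell_i$ are linearly independent affine functions.

| Feature | Dimension | Dual dimension |
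|---|---|---|
| $x$ (smoothness alone) | $d$ | $d$ |
| $x_1^2+\dots+x_d^2$ | $1$ | $d$ |
| $(x_1,\dots,x_{k-1},\ x_k^2+\dots+x_j^2)$, $k\le j\le d$ | $k$ | $j$ |
| $(\ell_1/\ell_0,\dots,\ell_k/\ell_0)$ | $k$ | $k$ |
| $(\ell_1/\ell_{k+1},\dots,\ell_k/\ell_{2k})$ | $k$ | $2k-1$ |
| Parameter of the nearest point on a curve | $1$ | $1$ |
| Coordinates of the nearest point on a $k$-manifold | $k$ | $\le 2k-1$ |
| Simple eigenvalue of a symmetric $q\times q$ matrix, $d=q(q+1)/2$ | $1$ | $q$ |

*Table I: Dimensions and dual dimensions of some features.*

The third row shows that all triples $1\le k\le m\le d$ occur. The second row closes the gap in Proposition 2 for polynomially bounded weights: the shallow rate for radial functions is $n^{-r/d}$. Radial functions are invariant under every group of orthogonal maps, so no such symmetry improves the exponent of shallow nets.

## III. Features for Which Depth Is Necessary

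### A. Comparison with deep nets

The rate of deep nets depends only on $k$. Estimates of this kind are known in related settings [5], [6], [11], [18]. Appendix C contains a proof of the version we need.

**Proposition 3.** *Let $\phi$ be a feature of dimension $k$, and let $n\ge2$, $R\ge1$. Under Assumption 1,*
$$\operatorname{dist}(\mathcal F^r_\phi,\mathcal H_{n,L,\sigma,R},L_1)\ge c\,[L^2n\log(nR)]^{-r/k}.$$
*Under Assumption 2, if $R\ge n^C$, then*
$$\operatorname{dist}(\mathcal F^r_\phi,\mathcal H_{n,2,\sigma,R},L_\infty)\le Cn^{-r/k}(\log n)^C.$$

Together with (2), this shows that a second hidden layer divides the error by a factor $\approx n^{r(1/k-1/m)}$. Further layers, up to logarithmic depth, do not improve the exponent. Depth is therefore unnecessary exactly when $m=k$. The next theorem, proved in Appendix D, describes this case.

**Theorem 4.** *A feature $\phi$ of dimension $k$ satisfies $m(\phi)=k$ if and only if one of the following holds.*

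*(a) $k=1$, and near each regular point the level set of $\phi$ is a piece of a hyperplane.*

*(b) $k\ge2$, and $\phi$ is a perspective projection up to a change of coordinates. That is, there are affine functions $\ell_0,\dots,\ell_k$ and an analytic map $\Psi$ such that*
$$\phi=\Psi(\ell_1/\ell_0,\dots,\ell_k/\ell_0)$$
*on a nonempty open subset of $\mathbb I^d$.*

Linear features correspond to $\ell_0=1$, and the smoothness feature of [11] is the case $k=d$. For $k\ge2$, flat level sets do not suffice. For example, two ratios with a common denominator need no depth, while two ratios with independent denominators do.

### B. Remarks and discussions

The dual dimension also has a description by curvature. The number $m-1$ is the largest number of nonzero principal curvatures of a decision boundary $\{P\circ\phi=0\}$, where $P$ is a polynomial and curvatures are taken at regular points of $P\circ\phi$. This follows from Lemma 1 and inequality (12) below. Thus each direction in which a decision boundary can bend multiplies the width of a shallow net by $\varepsilon^{-1/r}$.

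Several ingredients of the proofs have precedents. That a windowed neuron has its spectrum near a line is the basis of the separations of Eldan and Shamir [9] and Venturi et al. [22]. Wang [23] combines Gevrey localization with a count of direction–bias cells, for powers of ReLU on Besov classes under an $\ell_1$ constraint. Theorem 1 adds a covering argument on each ray, which lets it treat arbitrary activation functions and exceed the entropy bound of the target class. The expansion behind Theorem 2 is related to the ridgelets of Candès [2], which are known to be efficient for singularities along hyperplanes [3]. O-minimality was used for uniform bounds on oscillatory integrals, by a different method, in [1]. Theorem 4(b) is a local analogue of a classical result on varieties containing many linear spaces [21].

Some bound on the weights is needed in Theorem 1. As in [16], one can build a Lipschitz $\sigma$ whose graph contains rescaled copies of a dense sequence of polynomials. With unrestricted weights, its shallow nets approximate arbitrary sums of $n$ continuous ridge functions and achieve the rate $n^{-r/(d-1)}$.

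We do not determine the powers of the logarithms, the shallow rate for $p<2$, or the rate for features of finite smoothness. Our constants depend on $\phi$ and $d$.

## IV. Conclusion

Two integers describe the cost of realizing an analytic feature. Deep nets pay for the dimension of its family of level sets, and shallow nets pay for the dimension of its family of tangent hyperplanes. The two agree only for families of hyperplanes and for perspective projections. For every other analytic feature, depth brings a polynomial gain whose exponent is computed from (1).

## Appendix A: Proof of Theorem 1

By a *Gevrey function* we mean a compactly supported smooth function whose derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. Nonnegative, nonzero Gevrey functions exist with arbitrarily small support, and the class is stable under multiplication by analytic functions. Their Fourier transforms are $O(e^{-c\sqrt{|\xi|}})$; see [12].

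The first lemma reduces the problem to a scalar feature whose level sets are curved in $m-1$ directions.

**Lemma 1.** *There are a polynomial $P$ and orthonormal coordinates $(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$, centered at an interior point of $\mathbb I^d$, with the following property. The function $\varphi=P\circ\phi$ satisfies $\varphi(0)=0$ and $\nabla\varphi(0)=e_1$, and the matrix $(\partial_{y_i}\partial_{y_j}\varphi(0))_{2\le i,j\le m}$ is invertible.*

*Proof.* Choose $(x^*,\tau)$ attaining the maximum in (1), with $x^*$ interior and $\xi=D\phi(x^*)^T\tau\neq0$. Scale $\tau$ so that $|\xi|=1$. At $x^*$, put
$$M=\begin{pmatrix}\nabla^2(\tau\cdot\phi)&\xi\\ \xi^T&0\end{pmatrix},\qquad B=\begin{pmatrix}D\phi^T\\0\end{pmatrix}.$$
The last column of $M$ is $B\tau$, so $[M,B]$ has rank $m+1$.

Suppose $(M+iBB^T)v=0$ for a complex vector $v$. Multiplying by $\bar v^T$ and taking imaginary parts gives $B^Tv=0$, and then $Mv=0$. Hence $M+iBB^T$ has rank $m+1$. The minors of $M+tBB^T$ are polynomials in $t$, and its rank never exceeds $m+1$. So its rank equals $m+1$ for some real $t$.

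Let $u^*=\phi(x^*)$ and $P(u)=\tau\cdot(u-u^*)+\frac t2|u-u^*|^2$. Then $\nabla\varphi(x^*)=\xi$, and $M+tBB^T$ is the Hessian of $\varphi$ bordered by $\xi$. The rank of this bordered matrix is $2$ plus the rank of the Hessian form on $\xi^\perp$. That form therefore has rank $m-1$. Take as $y$-axes the vector $\xi$ and orthonormal eigenvectors of the form with nonzero eigenvalues. ∎

The second lemma shows that a function of $\varphi$ cannot concentrate its Fourier energy on a few rays.

**Lemma 2.** *Let $\delta>0$ be small enough and let $\chi$ be smooth with compact support in $\{|y|<\delta\}$. For all $|z|\le\delta$, all unit vectors $\theta\in\mathbb R^m$ and all $G\in L_2(\mathbb R)$, the function $u(y)=\chi(y)G(\varphi(y,z))$ satisfies*
$$\int_1^\infty|\hat u(\rho\theta)|^2\rho^{m-1}d\rho\le C\|G\|_{L_2(\mathbb R)}^2.$$

*Proof.* Write $y=(y_1,y')$ and $\theta=(\theta_1,\theta')$. Near the origin, solve $\varphi=t$ as $y_1=Y(t,y',z)$. At the origin, $\partial_tY=1$, $\nabla_{y'}Y=0$, and $\nabla_{y'}^2Y$ is invertible. Changing variables gives
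$$\hat u(\rho\theta)=\int G(t)\left[\int\chi_1(t,y',z)e^{-i\rho(\theta_1Y+\theta'\cdot y')}dy'\right]dt,$$
where $\chi_1$ is smooth and supported in $|t|+|y'|\le C\delta$.

Fix a small $c'>0$. For $|\theta'|\le c'$, the phase has one critical point $y'$ near the origin, and it is nondegenerate. Its critical value $s(t)$ satisfies $|s'(t)|=|\theta_1\partial_tY|\ge1/2$. By stationary phase with parameters [12, Theorem 7.7.6], the bracket equals
$$\rho^{-(m-1)/2}\big(a(t)e^{-i\rho s(t)}+O(\rho^{-1})\big),$$
with $a$ bounded, uniformly in $t,z,\theta$. For $|\theta'|>c'$ and small $\delta$, the gradient of the phase is at least $c'/2$ on the support. Integration by parts then gives the same formula with $a=0$. If $m=1$, there is no inner integral and the formula holds without remainder.

After multiplication by $\rho^{(m-1)/2}$, the main term contributes $\int G(t)a(t)e^{-i\rho s(t)}dt$. By the substitution $s=s(t)$ and Plancherel's theorem, its $L_2(d\rho)$ norm is at most $C\|G\|_2$. The remainder contributes $O(\rho^{-1}\|G\|_2)$, which is square integrable on $[1,\infty)$. ∎

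**Proof of Theorem 1.** Take $\delta$ as in Lemma 2, and so small that the set $|y|,|z|\le\delta$ lies in $\mathbb I^d$, with $|\varphi|<1$ and $\partial_{y_1}\varphi\ge1/2$ there. Let $\chi$ be a nonzero real Gevrey function supported in $\{|y|<\delta\}$.

*Step 1: the targets.* Fix a nonzero real $\zeta\in C_c^\infty(0,1)$. For a large integer $\lambda$ and signs $\epsilon_j=\pm1$, put
$$f_\epsilon=\sum_{j=-\lambda}^{\lambda-1}\epsilon_j\,\zeta'(\lambda\varphi-j).$$
Multiplying the outer function by a fixed cutoff equal to $1$ on $\phi(\mathbb I^d)$ shows that $c_*\lambda^{-r}f_\epsilon\in\mathcal F^r_\phi$ for some $c_*\in(0,1]$. Set
$$\lambda=\lceil C_*n^{1/m}\log^2(nR)\rceil,\qquad R'=R\lambda^r/c_*,\qquad\Lambda=\log(nR'\lambda),$$
where the large constant $C_*$ will be chosen last. Then $\Lambda\le C\log C_*\cdot\log(nR)$. It suffices to find $\epsilon$ such that $\|f_\epsilon-h\|_2\ge c$ for all $h\in\mathcal S_{n,\sigma,R'}$.

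*Step 2: restriction to rays.* Let $\omega=(z,\theta)$ be uniformly distributed on $\{|z|\le\delta\}\times\mathbb S^{m-1}$. For a small constant $c_0>0$, regard
$$T_\omega f(\rho)=\widehat{\chi f(\cdot,z)}(\rho\theta)$$
as an element of $L_2([c_0\lambda,\lambda/c_0],\rho^{m-1}d\rho)$, equipped with the real part of its inner product. Plancherel's theorem and a direct estimate give
$$\mathbb E_\omega\|T_\omega f\|^2\le C\|f\|_{L_2(\mathbb I^d)}^2,\qquad\|T_\omega f\|\le C\lambda^{m/2}\|f\|_{L_\infty(\mathbb I^d)}.\tag{3}$$
We claim that for suitable $c_0$, all large $\lambda$ and all $\epsilon$,
$$\sup_\omega\|T_\omega f_\epsilon\|^2\le C_1,\qquad\mathbb E_\omega\|T_\omega f_\epsilon\|^2\ge c_1.\tag{4}$$

The first bound is Lemma 2. For the second, let $u=\chi f_\epsilon(\cdot,z)$. The summands of $f_\epsilon$ have disjoint supports, so using $\varphi$ as a coordinate gives $\|u\|_2\ge c$ for large $\lambda$. Since $\|\nabla u\|_2\le C\lambda$, the frequencies above $\lambda/c_0$ carry norm at most $Cc_0$. With $Z=\sum_j\epsilon_j\zeta(\lambda\varphi-j)$ and $\tilde\chi=\chi/\partial_{y_1}\varphi$, we have
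$$u=\lambda^{-1}\big(\partial_{y_1}(\tilde\chi Z)-Z\,\partial_{y_1}\tilde\chi\big).$$
So the frequencies below $c_0\lambda$ carry norm at most $C(c_0+1/\lambda)$. These constants do not depend on $c_0$, and (4) follows in polar coordinates.

Fix $\gamma\in(0,1)$ so small that $\frac12(c_1-2\gamma C_1)-2\gamma^2\ge c_1/4$.

*Step 3: few neurons do not help on one ray.* Let $n_0=\lfloor c_2\lambda/\Lambda\rfloor$, with $c_2>0$ small. The map from parameters to nets in $\mathcal S_{n_0,\sigma,R'}$ is Lipschitz from the maximum norm to $L_\infty$, with constant $Cn_0R'$. Hence this class has a $\lambda^{-m}$-net $\mathcal N$ in $L_\infty$ with $|\mathcal N|\le e^{Cn_0\Lambda}\le e^{Cc_2\lambda}$.

Call $\omega$ *exceptional* for $\epsilon$ if
$$|\langle T_\omega f_\epsilon,T_\omega h'\rangle|>\gamma\|T_\omega h'\|\quad\text{for some }h'\in\mathcal N.$$
For a unit vector $v$, put $\alpha_j=\langle T_\omega\zeta'(\lambda\varphi-j),v\rangle$. Lemma 2 gives $|\sum_j t_j\alpha_j|\le C\lambda^{-1/2}(\sum_j t_j^2)^{1/2}$ for all real $t_j$, so $\sum_j\alpha_j^2\le C/\lambda$.

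By Hoeffding's inequality, a fixed $\omega$ is exceptional for random signs with probability at most $2|\mathcal N|e^{-c\gamma^2\lambda}$. This is at most $\gamma$ if $c_2$ is small and $\lambda$ is large. By Fubini's theorem, we can fix $\epsilon$ whose exceptional set has probability at most $\gamma$. Outside that set,
$$\|T_\omega(f_\epsilon-h')\|^2\ge\|T_\omega f_\epsilon\|^2-\gamma^2\qquad\text{for all }h'\in\mathcal N.\tag{5}$$

*Step 4: most rays see few neurons.* Let $h\in\mathcal S_{n,\sigma,R'}$. For fixed $z$, each neuron of $h$ equals $F(e\cdot y)$ on the support of $\chi$. Here $e$ is a unit vector independent of $z$, and $F$ is supported in $[-\delta,\delta]$ with $|F|\le C(R')^2$. The Fourier transform of $\chi(y)F(e\cdot y)$ at $\xi$ has modulus
$$\Big|\frac1{2\pi}\int\hat F(t)\hat\chi(\xi-te)\,dt\Big|\le C(R')^2e^{-c\sqrt{\operatorname{dist}(\xi,\mathbb Re)}}.$$
Call the neuron *active* if $\operatorname{dist}(\theta,\mathbb Re)\le C_2\Lambda^2/\lambda$. For a large constant $C_2$, all inactive neurons together contribute at most $C/\lambda$ to $T_\omega h$ in norm.

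A given neuron is active with probability at most $C(\Lambda^2/\lambda)^{m-1}$. By Markov's inequality, the probability that more than $n_0$ neurons are active is at most
$$\frac{Cn(\Lambda^2/\lambda)^{m-1}}{n_0+1}\le\frac{Cn\Lambda^{2m}}{\lambda^m}\le\frac{C(\log C_*)^{2m}}{C_*^m}\le\gamma,$$
provided $C_*$ is large.

*Step 5: conclusion.* With probability at least $1-2\gamma$, the pair $\omega$ is not exceptional and at most $n_0$ neurons are active. For such $\omega$, let $h'\in\mathcal N$ approximate the sum of the active neurons. By (3), $\|T_\omega(h-h')\|\le C\lambda^{-1/2}\le\gamma$. Then (5) gives
$$\|T_\omega(f_\epsilon-h)\|^2\ge\tfrac12\|T_\omega f_\epsilon\|^2-2\gamma^2.$$
Integrating over these $\omega$ and using (3) and (4), we obtain
$$C\|f_\epsilon-h\|_2^2\ge\tfrac12(c_1-2\gamma C_1)-2\gamma^2\ge c_1/4.$$
This proves Theorem 1. ∎

## Appendix B: Tangent Hyperplanes and Sparse Expansions

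Put $N=d+1$, $\bar x=(1,x)$ and $Q=\{1\}\times\mathbb I^d$. Let $Q_t$ be the closed $t$-neighborhood of $Q$ in $\mathbb R^N$. We homogenize the feature by setting
$$\Phi(x_0,x)=\phi(x/x_0).$$
Fix $0<\eta\le1/8$ such that $\Phi$ extends holomorphically to a convex open set $\Omega\subset\mathbb C^N$ containing the closed complex $4\eta$-neighborhood $E$ of $Q$.

Let $\kappa$ be any Gevrey probability density supported in $|t-1|\le\eta/(2\sqrt N)$, and put
$$\psi(s)=\int\kappa(t)e^{its}dt.$$
Then $|\psi(s)|\le Ce^{-c\sqrt{|s|}}$ and $|\psi^{(j)}(s)|\le2^j$. All our upper bounds rest on the following expansion.

**Theorem 5.** *Let $\lambda\ge1$, $0<\varepsilon\le1/2$ and $\Lambda=\log(2\lambda/\varepsilon)$. Let*
$$g(u)=\sum_{\tau\in\mathbb Z^k,\ |\tau|\le\lambda}c_\tau e^{i\tau\cdot u}$$
*satisfy $|g|\le1$ on $\mathbb R^k$. Then there are at most $C\lambda^m\Lambda^C$ vectors $\Xi_j\in\mathbb Z^N$, with $|\Xi_j|\le C(\lambda+\Lambda)$, and numbers $\alpha_j\in\mathbb C$ such that*
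$$\sup_{x\in\mathbb I^d}\Big|g(\phi(x))-\sum_j\alpha_j\psi(\Xi_j\cdot\bar x)\Big|\le\varepsilon,\qquad\sum_j\frac{|\alpha_j|^2}{1+|\Xi_j|}\le C\Lambda^C.\tag{6}$$

The proof follows two lemmas. The rank in (1) may drop in a complicated way, and we avoid analyzing these degeneracies by working in the complex domain.

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$ [8]. This covers all sets described, with quantifiers, by polynomials and by analytic functions restricted to compact semialgebraic subsets of their domains. We use four known facts. In them, $V'_a\subset V_a$ are definable families of subsets of a fixed ball.

- **(F1)** The number of connected components of $V_a$ is bounded uniformly in $a$. If $\dim V_a\le N$, so is its $N$-dimensional Hausdorff measure [7], [24, Chap. 5].
- **(F2)** A compact definable pair has a definable triangulation. The parameter set splits into finitely many definable pieces, each with a base point $a_0$ and a definable family of homeomorphisms $(V_{a_0},V'_{a_0})\to(V_a,V'_a)$ [7, Chaps. 8 and 9].
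- **(F3)** Change of variables and Stokes' formula hold for continuous definable simplices and smooth forms [13, Propositions 5.10 and 6.1].
- **(F4)** A closed complex submanifold of dimension $q$ in a ball of radius $t$, passing through the center, has volume at least $\pi^qt^{2q}/q!$. This is Lelong's inequality [4, §15].

The first lemma identifies the negligible frequencies. Its constant is independent of the size of $\tau$.

**Lemma 3.** *There is $C$ with the following property. Let $Y\in Q_{2\eta}$, $\tau\in\mathbb R^k$, $\Xi\in\mathbb R^N$ and $K\ge1$. If $|D\Phi(Z)^T\tau-\Xi|\ge K$ for all $Z\in E$, then*
$$\Big|\int_{|X|\le\eta}e^{-K|X|^2+i(\tau\cdot\Phi(Y+X)-\Xi\cdot X)}dX\Big|\le Ce^{-K\eta^2}.$$

*Proof.* The parameters $a=(Y,\tau,\Xi,K)$ satisfying the hypothesis form a definable set. Let $B$ be the real ball $|X|\le\eta$. On the complex ball $|Z|\le2\eta$, put
$$q_a(Z)=K\sum_jZ_j^2-i\big(\tau\cdot\Phi(Y+Z)-\Xi\cdot Z\big),$$
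$$V_a=\{|Z|\le2\eta:\operatorname{Re}q_a(Z)=K\eta^2\}.$$
On $B$ we have $\operatorname{Re}q_a=K|X|^2$, so $\partial B\subset V_a$.

By the Cauchy–Riemann equations, the real gradient of $\operatorname{Re}q_a$ has the same length as the complex gradient of $q_a$. This length is at least $K-4\eta K\ge K/2$. Move each $X\in B$ along the field $\nabla\operatorname{Re}q_a/|\nabla\operatorname{Re}q_a|^2$ for time $K(\eta^2-|X|^2)$. It travels at most $2\eta^2<\eta$, so it stays in the complex ball and ends in $V_a$. This gives a continuous map $B\to V_a$ fixing $\partial B$. Hence the sphere $\partial B$ is null-homologous in $V_a$.

We have no control of the volume of this deformed ball, so we replace it. Apply (F2) to the pairs $(V_a,\partial B)$. For each of the finitely many base points, triangulate $(V_{a_0},\partial B)$ and fix a simplicial $N$-chain whose boundary is the fundamental cycle of $\partial B$. Transporting it by the homeomorphisms gives a definable chain $\Gamma_a$ in $V_a$ whose boundary is $\partial B$ with one of its two orientations. The coefficients are fixed on each piece. By (F1), the volume of $\Gamma_a$, counted with multiplicity, is therefore bounded uniformly in $a$.

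The holomorphic form $e^{-q_a}dZ_1\wedge\dots\wedge dZ_N$ is closed, and hence exact near the complex ball. By (F3), its integrals over $B$ and $\Gamma_a$ agree up to sign. On $\Gamma_a$ we have $|e^{-q_a}|=e^{-K\eta^2}$, which proves the lemma. ∎

The second lemma counts the remaining frequencies. For $\lambda,K\ge1$, let
$$\Sigma=\{\Xi\in\mathbb R^N:\ |\Xi-D\Phi(Z)^T\tau|\le K\text{ for some }Z\in E,\ \tau\in\mathbb R^k,\ |\tau|\le\lambda\}.\tag{7}$$
Note that $|\Xi|\le C\lambda+K$ on $\Sigma$, and that $t\Sigma\subset\Sigma$ for $0\le t\le1$.

**Lemma 4.** *For $\mu\ge1$, every $1$-separated subset of $\Sigma\cap\{|\Xi|\le\mu\}$ has at most $CK^N\mu^{m+1}$ points.*

*Proof.* Put $\Theta(Z,\tau)=D\Phi(Z)^T\tau$ on $\Omega\times\mathbb C^k$. For real $Z=(x_0,x)$ and real $\tau$, this is the coefficient vector of $\ell_{x/x_0,\tau/x_0}$. By (1) and the identity theorem, $D\Theta$ has complex rank at most $m+1$ everywhere.

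Let $E_1=E\times\{\tau\in\mathbb R^k:|\tau|\le1\}$. Fix $\eta_1\in(0,1]$ such that the closed complex $\eta_1$-neighborhood $E_2$ of $E_1$ lies in $\Omega\times\mathbb C^k$. Put $t=\lambda/K$. Let $\Xi_1,\dots,\Xi_J$ be a maximal $4K$-separated subset of $\Sigma\cap\{|\Xi|\le\mu\}$. It suffices to show that $J\le C\mu^{m+1}$.

Choose $p_j\in E_1$ with $|t\Theta(p_j)-\Xi_j/K|\le1$. The open balls of radius $\eta_1$ around the points $(p_j,t\Theta(p_j))$ are disjoint. By (F4), the graph of $t\Theta$ has volume at least $c$ in each of them. These parts of the graph lie over
$$A=\{p\in E_2:\ |\operatorname{Re}t\Theta(p)|\le\mu+2,\ |\operatorname{Im}t\Theta(p)|\le2\}.$$
The volume element of the graph is $\det(I+t^2D\Theta^*D\Theta)$. The Cauchy–Binet formula therefore yields
$$cJ\le\sum_F\int_A|\det DF|^2,$$
where $F$ runs over the maps formed by $N+k$ of the complex coordinates of $(p,t\Theta(p))$.

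Suppose that $F$ contains $j$ coordinates of $t\Theta$. If $j>m+1$, then $\det DF=0$. Otherwise $F(A)$ has volume at most $C\mu^j\le C\mu^{m+1}$, because each of these $j$ coordinates lies in a rectangle of area $C\mu$ and the others are bounded.

Points where $\det DF\ne0$ are isolated in their fibers. By (F1), each fiber contains at most $C$ such points in $E_2$, uniformly in $t$. Since $|\det DF|^2$ is the real Jacobian of $F$, the area formula bounds each integral by $C\mu^{m+1}$. ∎

**Proof of Theorem 5.**

*Step 1: a Fourier expansion supported in $\Sigma$.* For $K\ge1$, let $W$ be the probability density proportional to $e^{-K|X|^2}\mathbf 1_{|X|\le\eta}$. Its normalizing factor is at most $CK^{N/2}$. The function $W*\mathbf 1_{Q_{2\eta}}$ equals $1$ on $Q_\eta$ and vanishes outside $Q_{3\eta}\subset(-\pi,\pi)^N$. Extend
$$U=(W*\mathbf 1_{Q_{2\eta}})\cdot(g\circ\Phi)$$
periodically, and note that $|U|\le1$. Applying Lemma 3 to each $\tau$ and each $Y\in Q_{2\eta}$ shows that the Fourier coefficients of $U$ at frequencies outside $\Sigma$ are at most $C\lambda^kK^{N/2}e^{-K\eta^2}$.

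By Bernstein's inequality and $|U|\le1$, we have $|U(X+H)-U(X)|\le C\lambda|H|$ for $X\in Q_{\eta/2}$ and all $H$. So the product Fejér mean of order $M$ approximates $U$ on $Q_{\eta/2}$ within $C\lambda M^{-1/2}$. Take $M=\lceil(C\lambda/\varepsilon)^2\rceil$ and then $K=C\Lambda$, with sufficiently large constants. Discarding the at most $(2M+1)^N$ frequencies outside $\Sigma$, we get
$$\Big|g(\Phi(X))-\sum_{\Xi\in\Sigma\cap\mathbb Z^N}a_\Xi e^{i\Xi\cdot X}\Big|\le\frac\varepsilon2\quad\text{on }Q_{\eta/2},\qquad\sum_\Xi|a_\Xi|^2\le1.$$
For $t$ in the support of $\kappa$, we have $t\bar x\in Q_{\eta/2}$ and $\Phi(t\bar x)=\phi(x)$. Putting $X=t\bar x$ and integrating against $\kappa$ gives
$$\Big|g(\phi(x))-\sum_{\Xi\in\Sigma\cap\mathbb Z^N}a_\Xi\,\psi(\Xi\cdot\bar x)\Big|\le\frac\varepsilon2.\tag{8}$$
This sum may have about $\lambda^{m+1}$ terms. The next two steps remove one factor $\lambda$.

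*Step 2: grouping the frequencies.* For $\mu=1,2,4,\dots$, consider the points of $\Sigma\cap\mathbb Z^N$ with $\mu\le|\Xi|<2\mu$. Let $\mathcal D$ be a maximal $(2/\mu)$-separated subset of their directions. The points $j\theta$, with $\theta\in\mathcal D$ and integers $j\in[\mu/2,\mu]$, lie in $\Sigma$ and are $1$-separated. Lemma 4 gives $|\mathcal D|\le CK^N\mu^m$.

Every lattice point under consideration is within distance $4$ of a segment $[\mu,2\mu]\theta$ with $\theta\in\mathcal D$. Cut each segment into $S=\lceil C\Lambda^2\rceil$ equal parts, and assign each lattice point to a part within distance $4$. This groups the points into cells. Each cell has at most $C\mu$ points, all of the form
$$\Xi=(1+t)\Xi^*+\Delta,\qquad|t|\le1/S,\quad|\Delta|\le4,\tag{9}$$
where $\Xi^*$ is an endpoint of the part. Summing over $\mu\le C\lambda+K$, we find at most $C\lambda^m\Lambda^C$ cells. The term $\Xi=0$ is kept as it is.

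*Step 3: compressing a cell.* For $\Xi$ in a given cell, put
$$p_\Xi(x)=\mathbf 1_{|\Xi^*\cdot\bar x|\le S}\sum_{j<S}\frac{\psi^{(j)}(\Xi^*\cdot\bar x)}{j!}\big((\Xi-\Xi^*)\cdot\bar x\big)^j.$$
If $|\Xi^*\cdot\bar x|\le S$, then (9) gives $|(\Xi-\Xi^*)\cdot\bar x|\le1+4\sqrt N$, and the Taylor remainder is at most $C^S/S!$. Otherwise $|\Xi\cdot\bar x|\ge S-1-4\sqrt N$. In both cases,
$$|\psi(\Xi\cdot\bar x)-p_\Xi(x)|\le Ce^{-c\sqrt S}.$$

Since $p_\Xi$ is a polynomial of degree less than $S$ in $\Xi$, these functions of $x$ span a space of dimension at most $S^N$. As in Auerbach's lemma, select among them a basis $(p_{\Xi_j})$ whose determinant has maximal modulus. By Cramer's rule, every $p_\Xi$ of the cell is a combination of this basis with coefficients of modulus at most $1$. The same combination of the $\psi(\Xi_j\cdot\bar x)$ approximates $\psi(\Xi\cdot\bar x)$ within $CS^Ne^{-c\sqrt S}$.

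Make this substitution in (8). The added error is at most $C(\lambda+K)^NS^Ne^{-c\sqrt S}$, which is below $\varepsilon/2$ if the constant in $S$ is large. At most $C\lambda^m\Lambda^C$ terms remain. By the Cauchy–Schwarz inequality, the coefficient of a selected point satisfies $|\alpha_j|^2\le C\mu\sum|a_\Xi|^2$, with the sum taken over its cell. Since $|\Xi_j|\ge\mu$, the second sum in (6) is at most $CS^N$. ∎

## Appendix C: Proofs of Theorems 2 and 3 and Proposition 3

Rescaling $\phi$ affects only constants, so assume $\phi(\mathbb I^d)\subset\mathbb I^k$. Given $g$ as in Definition 1, multiply it by a cutoff equal to $1$ on $\mathbb I^k$ and extend it $2\pi$-periodically. Jackson's theorem gives real trigonometric polynomials $g_\lambda$, with frequencies $|\tau|\le\lambda$, such that
$$\|g-g_\lambda\|_\infty\le C\lambda^{-r}.\tag{10}$$
It remains to build $\psi$ from neurons. Complex outer coefficients are harmless, since we take real parts at the end.

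**Lemma 5.** *Let Assumption 2 hold, and let the support of $\kappa$ be close enough to $1$. For $0<\varepsilon\le1/2$, the function $\psi$ is approximated on $\mathbb R$ within $\varepsilon$ by a shallow net with $O(\log^3(1/\varepsilon))$ neurons and parameters of size $O(\log^2(1/\varepsilon))$.*

*Proof.* The function $\hat\nu$ is analytic and not identically zero. After a dilation of $\nu$, we may assume that $\hat\nu$ does not vanish near $1$, and hence on the support of $\kappa$. Then $\kappa/\hat\nu$ is a Gevrey function, so
$$b(s)=\int\frac{\kappa(t)}{\hat\nu(t)}e^{its}dt\tag{11}$$
is $O(e^{-c\sqrt{|s|}})$. For $0<\delta\le1$, Poisson summation gives
$$\delta\sum_{j\in\mathbb Z}e^{itj\delta}\nu(s-j\delta)=\sum_{l\in\mathbb Z}\hat\nu(t+2\pi l/\delta)e^{i(t+2\pi l/\delta)s}.$$
Integrating against $\kappa/\hat\nu$, we obtain
$$\delta\sum_jb(j\delta)\nu(s-j\delta)=\psi(s)+O(e^{-c/\delta}).$$
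Take $1/\delta=C\log(1/\varepsilon)$ and keep the terms with $|j\delta|\le C\log^2(1/\varepsilon)$. ∎

**Proof of Theorem 2.** Apply Theorem 5 to a constant multiple of $g_\lambda$, with $\lambda\ge2$ and $\varepsilon=\lambda^{-r}/2$. By (6), $\sum_j|\alpha_j|\le\lambda^C$. Replace $\psi$ by the net of Lemma 5 with accuracy $\lambda^{-C-r}$. The resulting net has at most $C\lambda^m(\log\lambda)^C$ neurons, parameters at most $\lambda^C$, and error at most $C\lambda^{-r}$. Choosing $\lambda=cn^{1/m}(\log n)^{-C}$ proves the theorem for large $n$. For the remaining $n$, use the zero net. ∎

**Proof of Theorem 3.** For $0<\delta\le1$, the hat function $\nu_\delta(s)=\delta^{-1}\max\{1-|s|/\delta,0\}$ consists of three neurons. Its transform $(\sin(\delta t/2)/(\delta t/2))^2$ is bounded away from zero on a fixed complex neighborhood of the support of $\kappa$. Define $b_\delta$ by (11) with $\nu=\nu_\delta$. Then $|b_\delta(s)|+|b_\delta''(s)|\le Ce^{-c\sqrt{|s|}}$, uniformly in $\delta$.

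For $\vartheta$ uniformly distributed on $[0,1]$, let
$$\psi_\vartheta(s)=\delta\sum_{j\in\mathbb Z}b_\delta((j+\vartheta)\delta)\,\nu_\delta(s-(j+\vartheta)\delta).$$
This is a piecewise linear interpolant of $b_\delta$, so $|\psi_\vartheta-b_\delta|\le C\delta^2e^{-c\sqrt{|s|}}$. Its mean is $b_\delta*\nu_\delta=\psi$. Hence $\psi_\vartheta-\psi$ has mean zero and obeys a bound of the same form.

We also have
$$\int_{\mathbb I^d}e^{-c\sqrt{|\Xi\cdot\bar x|}}dx\le\frac C{1+|\Xi|}.$$
Indeed, if some $x_i$ has a coefficient of modulus at least $|\Xi|/(4d)$, integrate in $x_i$ first. Otherwise $|\Xi\cdot\bar x|\ge|\Xi|/2$ on $\mathbb I^d$.

Using independent shifts $\vartheta_j$ in (6), we therefore get
$$\mathbb E\Big\|\sum_j\alpha_j(\psi_{\vartheta_j}-\psi)(\Xi_j\cdot\bar x)\Big\|_2^2\le C\delta^4\sum_j\frac{|\alpha_j|^2}{1+|\Xi_j|}\le C\delta^4\Lambda^C.$$
Fix shifts achieving this bound. Deleting the hats centered outside $[-C\Lambda^2,C\Lambda^2]$ adds an error of at most $\varepsilon$. So the function $g\circ\phi$ of Theorem 5 is approximated in $L_2$ within $C(\delta^2\Lambda^C+\varepsilon)$ by $C\lambda^m\Lambda^C/\delta$ neurons, with parameters at most $(C\lambda\Lambda/\delta)^C$.

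Now write
$$g_{2^J}=g_1+\sum_{j=1}^J(g_{2^j}-g_{2^{j-1}}).$$
By (10), the term of degree $2^j$ is $O(2^{-jr})$. Approximate it with $\delta=2^{(j-J)m}$ and $\varepsilon=2^{-Jr-1}$. In total this uses $C2^{Jm}J^C$ neurons, and the error is at most
$$CJ^C\sum_{j=0}^J2^{-jr}2^{2(j-J)m}+C2^{-Jr}\le CJ^{C+1}2^{-J\min\{r,2m\}}.$$
Taking the largest $J$ allowed by $n$ gives the upper bound.

For the lower bound, we combine Theorem 1 with the standard bound $cn^{-2}$ (cf. [20]). At an interior regular point $x^*$, the target $c(\phi_1-\phi_1(x^*))^2\in\mathcal F^r_\phi$ has a positive second derivative in some coordinate direction. This derivative is bounded below on a small cube. On each segment of the cube in that direction, a net with $n$ neurons has at most $n+1$ linear pieces. A piece of length $l$ contributes at least $cl^5$ to the squared error. By convexity and Fubini's theorem, the squared $L_2$ error is at least $cn^{-4}$. ∎

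**Proof of Proposition 3.** Near a regular point, $\phi$ is part of a coordinate system. So $\|g\circ\phi\|_{L_1(\mathbb I^d)}\ge c\|g\|_{L_1(V)}$ for a fixed cube $V\subset\mathbb R^k$. The usual packing by signed bumps, as in [11, Appendix B], gives $2^{c\lambda^k}$ members of $\mathcal F^r_\phi$ with mutual $L_1$ distances at least $c\lambda^{-r}$. If all are within a quarter of this distance from $\mathcal H_{n,L,\sigma,R}$, Proposition 1 implies
$$\lambda^k\le CL^2n\log(nR)+Cn\log\lambda.$$
This fails when $\lambda^k$ is a large constant multiple of $L^2n\log(nR)$, which proves the lower bound.

For the upper bound, put $v=(\sin\phi_1,\dots,\sin\phi_k)$. Its values lie in a compact subset of $(-1,1)^k$, and $g\circ\phi=\tilde g\circ v$, where $\tilde g/C$ satisfies the bounds of Definition 1. By Theorem 5 with $\lambda=1$ and Lemma 5, one hidden layer with $C(\log n)^C$ neurons gives a map $\tilde v$ with $|\tilde v-v|\le n^{-r-1}$. For large $n$, its values lie in $\mathbb I^k$.

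Theorem 2 for the identity feature on $\mathbb I^k$ gives a shallow net $h$ with $n'$ neurons and $\|h-\tilde g\|_{L_\infty(\mathbb I^k)}\le C(n')^{-r/k}(\log n')^C$. The net $h\circ\tilde v$ has two hidden layers and at most $Cn'(\log n)^C$ parameters, all polynomially bounded. Also $|\tilde g(\tilde v)-\tilde g(v)|\le Cn^{-r}$. Taking $n'=\lfloor cn(\log n)^{-C}\rfloor$ finishes the proof. ∎

## Appendix D: Proof of Theorem 4 and Verification of Table I

**Proof of Theorem 4.** Let $k=1$. At a regular point and for $\tau\ne0$, the rank in (1) is $2$ plus the rank of the second fundamental form of the level set. So $m=1$ exactly when this form vanishes at all regular points, which is statement (a).

Now let $k\ge2$. For $\pi_i=\ell_i/\ell_0$, a direct computation gives
$$D\pi_i(x)(y-x)=\frac{\ell_i(y)-\pi_i(x)\ell_0(y)}{\ell_0(x)}.$$
If $\phi=\Psi\circ\pi$ on an open set, all $\ell_{x,\tau}$ with $x$ in that set lie in the span of $\ell_0,\dots,\ell_k$. The rank in (1) is then at most $k+1$ there, and everywhere by analyticity. Hence $m=k$.

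Conversely, suppose $m=k$, and work on a small ball of regular points. Let $A_i(x)=\ell_{x,e_i}$, and let $V_x$ be the span of $A_1(x),\dots,A_k(x)$. This is a $k$-dimensional space of affine functions, all vanishing at $x$. Define the bilinear map
$$B_x(v,\tau)=\partial_v\ell_{x,\tau}\pmod{V_x},$$
where $\partial_v$ acts on the parameter $x$. The rank in (1) equals $k+\operatorname{rank}B_x(\cdot,\tau)$. So $B_x(\cdot,\tau)$ has rank at most $1$.

Differentiating $\ell_{x,\tau}(x)=0$ shows that $B_x(v,\tau)$ takes the value $-\tau\cdot D\phi(x)v$ at $x$. For $\tau\ne0$, it follows that
$$B_x(v,\tau)=-(\tau\cdot D\phi(x)v)\,a_x(\tau),$$
where the class $a_x(\tau)$ takes the value $1$ at $x$. If $\tau,\tau'$ are independent, so are the forms $\tau\cdot D\phi(x)$ and $\tau'\cdot D\phi(x)$. Additivity of $B_x$ in $\tau$ then forces
$$a_x(\tau)=a_x(\tau+\tau')=a_x(\tau').$$
In particular, the classes $a_x(e_i)$ coincide. After shrinking the ball, they have the smooth representative $A_0=-\partial_vA_1/\partial_v\phi_1$, for a fixed $v$ with $\partial_v\phi_1\ne0$. Thus there are one-forms $\omega_{ij}$ with
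$$dA_i=-A_0\,d\phi_i+\sum_{j=1}^kA_j\,\omega_{ij},\qquad1\le i\le k.$$

Let $W_x$ be the span of $A_0(x),\dots,A_k(x)$, which has dimension $k+1$. Taking exterior derivatives and reducing modulo $W_x$ gives $dA_0\wedge d\phi_i\equiv0$ for every $i$. Since $d\phi_1$ and $d\phi_2$ are independent, $dA_0\equiv0$ modulo $W_x$. All derivatives of the frame $A_0,\dots,A_k$ therefore lie in $W_x$, so $W_x$ is a constant space $W$.

Let $\ell_i=A_i(x^*)$, where $x^*$ is the center of the ball. Near $x^*$ we have $\ell_0\ne0$. The space $V_x=\{\ell\in W:\ell(x)=0\}$ is then spanned by the functions $\ell_i-\pi_i(x)\ell_0$. Hence $D\pi$ and $D\phi$ have the same row space. By the rank theorem, $\phi=\Psi\circ\pi$ near $x^*$, with $\Psi$ analytic. ∎

**Verification of Table I.** For a feature $\Psi\circ\phi$, the affine function attached to $(x,\tau)$ is the one attached by $\phi$ to $(x,D\Psi(\phi(x))^T\tau)$. Therefore
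$$m(\Psi\circ\phi)\le m(\phi).\tag{12}$$

The first row follows from $k\le m\le d$. The feature in the third row involves only $j$ variables, so $m\le j$. The function $x_1^2+\dots+x_j^2$ is a polynomial in this feature, and its level sets have $j-1$ nonzero principal curvatures. So (12) gives $m\ge j$. The second row is a special case.

The fourth row follows from the formula for $D\pi_i$ above. In the fifth row, the same formula gives
$$\ell_{x,\tau}=\sum_i t_i\big(\ell_i-\phi_i(x)\ell_{k+i}\big),\qquad t_i=\tau_i/\ell_{k+i}(x).$$
The $2k$ parameters $t_i,\phi_i(x)$ vary independently, so the rank is $2k$.

For nearest-point projections, the level sets are locally affine, being pieces of normal spaces. Then $V_x$ consists of all affine functions vanishing on the level set through $x$, and so it locally depends only on $\phi(x)$. The map $(x,\tau)\mapsto\ell_{x,\tau}$ factors through $2k$ parameters, which gives $m\le2k-1$.

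Finally, let $\phi(X)$ be a simple eigenvalue of $X_0+X$, with unit eigenvector $u$, where $X_0$ is a fixed symmetric matrix. Then
$$\ell_{X,\tau}(Y)=\tau\big(u^T(X_0+Y)u-\phi(X)\big).$$
The parameters $\tau$, $u\in\mathbb S^{q-1}$ and $\phi(X)$ vary independently, and for $\tau\ne0$ this affine function determines them locally. The rank is $q+1$, so $m=q$. ∎
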